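\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\given}{\,|\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A misspecified finite mixture model\\ can reliably learn the number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite mixture model (FMM) with a prior on the number of components is a standard tool for counting subpopulations. Cai, Campbell and Broderick proved that the posterior on this number diverges under misspecification, provided that the truth is in the Kullback--Leibler support of the prior and the component family is continuous, is mixture-identifiable, and has degenerate limits. We show that without the last condition the conclusion can be reversed on an entire nonparametric class. We construct a component family that meets the other conditions and is misspecified for every finite mixture of log-concave densities. Yet, with a geometric count, Dirichlet weights and i.i.d.\ components, the ordinary posterior concentrates on the least number of log-concave components at every such mixture, and its error has the best possible exponent. More generally, on densities with a polynomial tail bound and some fractional smoothness, a finite component count can be learned by a suitably built FMM exactly when some estimator is consistent for it. For the number of Gaussians needed to reach a given tolerance, we also prove that misspecification is necessary: an FMM that succeeds on all these densities must give them prior probability zero. The constructions are asymptotic existence results and are not intended for practical use.
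\end{abstract}

\section{Introduction}\label{sec-intro}

Mixture models are often fitted in order to count something, such as cell types or ancestral populations. The usual Bayesian analysis draws the number of components $K$ from a prior, the weights from a Dirichlet distribution, and the components independently from a fixed family \citep{richardson1997,miller2018}. If the family is correct and identifiable, the posterior of this \emph{finite mixture model} (FMM) finds the generating value of $K$ at almost every parameter \citep{nobile1994,miller2023}.

The family is seldom correct. \citet[Theorem~2.1]{cai2021} showed that the posterior probability of each fixed value of $K$ then tends to zero almost surely. They assume that the true density is not a finite mixture from the family but is in the Kullback--Leibler (KL) support of the prior. They also assume that the family is continuous, is mixture-identifiable, and has \emph{degenerate limits}. Roughly, the last condition says that a component whose parameter leaves every compact set must escape to infinity or collapse onto a null set. They interpret the theorem as showing that a richer component model cannot help as long as it remains imperfect.

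How far can this negative result be pushed? Is the degenerate limits condition a convenience of the proof, with some form of unreliability shared by all misspecified FMMs? Or could one misspecified FMM return the right count for Gaussian, Laplace, skewed and uniform clusters alike?

We construct such a model. It has the standard prior and satisfies every hypothesis of the divergence theorem except degenerate limits. Its posterior concentrates on the least number of components at \emph{every} finite mixture of log-concave densities on $\reals^d$, and the fitted components become log-concave in the limit. Log-concavity can be replaced by any other class of shapes, provided that the count is defined up to $L^1$ closure and the true density satisfies mild tail and smoothness bounds. Under the same bounds, we show that FMMs can learn exactly those counts that have a consistent estimator. For one natural count, we show that only misspecified FMMs can do so.

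We state the main result in Section~\ref{sec-main}, build the family in Section~\ref{sec-setup}, and give the proof in Section~\ref{sec-proof}. Section~\ref{sec-extensions} treats general counts and the necessity of misspecification. Sections~\ref{sec-related} and~\ref{sec-examples} cover related work and examples.

\textbf{Why existing results do not suffice.}
A flexible component family gives a consistent density estimate, but this says little about $K$. If $k$ components can approximate the truth arbitrarily well, so can $k+1$, and the posterior decides between them on terms that are sublinear in the sample size. Theorems on nonparametric Bayes factors handle this by assuming that the larger model has much less prior mass near the truth \citep{ghosal2008}. In an FMM we cannot choose the models separately, since all their priors are products of one distribution. In particular, a component of large prior probability can always be added, at little cost, to repair part of the approximation error left by the others. The main task is to design components for which such a repair never pays, whatever the true density.

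\section{Main result}\label{sec-main}

Let $\Psi=\{\psi_\theta:\theta\in\Theta\}$ be a family of Lebesgue densities on $\reals^d$, and let $H$ be a distribution on $\Theta$. For $r\in(0,1)$ and $\gamma>0$, the model is
\begin{equation}\label{eq-model}
\begin{aligned}
K&\sim \mathrm{Geom}(r), & (p_1,\dots,p_K)&\sim\mathrm{Dirichlet}_K(\gamma,\dots,\gamma),\\
\theta_1,\dots,\theta_K&\overset{\text{i.i.d.}}{\sim}H, & X_1,\dots,X_N&\overset{\text{i.i.d.}}{\sim} f=\textstyle\sum_{j=1}^K p_j\psi_{\theta_j}.
\end{aligned}
\end{equation}
We write $\Pi$ for the prior, so that $\Pi(K=k)=r(1-r)^{k-1}$, and $\Pi(\cdot\given X_{1:N})$ for the posterior. The data are in fact i.i.d.\ from a density $f_0$.

Throughout, $\|\cdot\|$ is the $L^1$ norm. We call a density $f$ \emph{regular} if, for some $A<\infty$ and $s\in(0,1]$,
\begin{equation}\label{eq-regular}
f(x)\le A(1+|x|)^{-d-s}\ \text{ a.e.},\qquad \|f(\cdot+y)-f\|\le A|y|^s\ \text{ for }|y|\le1 .
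\end{equation}
Jumps, compact supports and Cauchy tails are all allowed. The model will not depend on $A$ or $s$.

Let $\cC$ be a nonempty class of densities, to be thought of as the shapes that one subpopulation may have. Let $\cC_k$ be the $L^1$ closure of the mixtures of at most $k$ members of $\cC$, and put
\[
\kappa_\cC(f)=\min\{k: f\in\cC_k\}\in\nats\cup\{\infty\}.
\]

\begin{theorem}[Main result]\label{thm-main}
For every $d$ and $\cC$ there is a continuous, mixture-identifiable family $\Psi$ of bounded, continuous, positive densities with the following properties. Its parameter space $\Theta\subset(0,1)$ is a countable union of disjoint closed intervals, and $H$ is uniform on $\Theta$. For all $r$ and $\gamma$ and every regular density $f_0$:
\begin{enumerate}
\item[(a)] $f_0$ is not a finite mixture of $\Psi$, and $f_0$ is in the KL support of $\Pi$.
\item[(b)] If $\kappa_\cC(f_0)=k<\infty$, then
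\[
\Pi(K\ne k\given X_{1:N})=N^{-\gamma+o(1)}\qquad f_0\text{-a.s.}
\]
Moreover, for each $\alpha>0$, the posterior probability that $\|f-f_0\|<\alpha$ and that every $\psi_{\theta_j}$ is within $L^1$ distance $\alpha$ of $\cC$ tends to one, $f_0$-a.s.
\item[(c)] If $\kappa_\cC(f_0)=\infty$, then $\Pi(K=k\given X_{1:N})\to0$ $f_0$-a.s.\ for every $k$.
\end{enumerate}
\end{theorem}

For log-concave shapes, regularity is automatic and the closure adds nothing. We check this in Appendix~\ref{app-logconcave}.

\begin{proposition}\label{prop-logconcave}
Let $\cC$ be the class of log-concave densities on $\reals^d$. Every finite mixture $f_0$ of members of $\cC$ is regular, and $\kappa_\cC(f_0)$ is the least number of components in such a representation of $f_0$.
\end{proposition}

Thus the divergence theorem is false without degenerate limits, and for a single model it fails at all log-concave mixtures at once. The exponent $\gamma$ in part (b) cannot be improved by any component family, including a correctly specified one. The reason is the contribution of empty components, which was studied by \citet{nobile2004}.

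\begin{proposition}\label{prop-lower}
For all $k,r,\gamma$ there is $c>0$ such that $\Pi(K\neq k\given X_{1:N})\ge cN^{-\gamma}$ for every $\Psi$, every $H$, and all data for which the posterior is defined.
\end{proposition}

\textbf{Extension: Other notions of the number of components.}
The proof uses very little about $\kappa_\cC$. Theorem~\ref{thm-general} shows that an integer-valued function on a set of regular densities is the posterior limit of some FMM if and only if it has a consistent estimator.

\textbf{Extension: Misspecification can be necessary.}
Consider the least number of Gaussians needed to approximate $f_0$ to a fixed tolerance. Theorem~\ref{thm-necessary} shows that some FMM learns this count at every regular density, and that every FMM that does so gives the regular densities prior probability zero.

\section{Precise setup and construction for Theorem~\ref{thm-main}}\label{sec-setup}

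\subsection{Notation and setup}

As in \citet{cai2021}, $\Psi$ is \emph{continuous} if $\theta\mapsto\psi_\theta$ is weakly continuous. It is \emph{mixture-identifiable} if distinct finitely supported mixing measures give distinct mixtures. The density $f_0$ is in the \emph{KL support} if $\Pi(\mathrm{KL}(f_0,f)<\alpha)>0$ for all $\alpha>0$. We write $G=\sum_jp_j\delta_{\theta_j}$ for the mixing measure. Our $H$ has no atoms, so $G$ has exactly $K$ atoms almost surely.

The components are arranged in \emph{levels} $m\ge m_0$, where $m_0$ is large and depends only on $d$. Level $m$ uses the constants
\[
\eps_m=2^{-m},\qquad \eta_m=\eps_m^4,\qquad \delta_m=\eps_m^{12},\qquad \lambda_m=2^{m^2}.
\]
Let $\cR_m$ be the set of densities satisfying \eqref{eq-regular} with $A=m$ and $s=m^{-1/4}$. These sets are closed, convex and increasing, and their union $\cR$ is the set of regular densities. Fix the very heavy-tailed density
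\[
q(x)\propto (e+|x|)^{-d}\log^{-2}(e+|x|).
\]
The following routine estimates are proved in Appendix~\ref{app-aux}.

\begin{lemma}\label{lem-aux}
There is a constant $C$, depending only on $d$, such that:
\begin{enumerate}
\item[(a)] every $f\in\cR_m$ satisfies $f\le Cm^{3/2}q$;
\item[(b)] $\cR_m$ can be partitioned into at most $\exp(2^{Cm^{5/4}})$ sets of diameter at most $\delta_m$;
\item[(c)] every density $h\le Bq$ is an $L^1$ limit of finite Gaussian mixtures that are bounded by $CBq$ and have covariance matrices $\sigma^2I$ with $\sigma<1$.
\end{enumerate}
\end{lemma}

For a density $f$, define its \emph{floored version}
\[
g_m[f]=\max\{f/\mu,\ \eps_mq\},
\]
where $\mu=\mu_m(f)\in[1,(1-\eps_m)^{-1}]$ is chosen so that $g_m[f]$ is a density. Such a $\mu$ exists, because the integral is continuous in $\mu$, is at least one at the left endpoint, and is at most one at the right endpoint. Since $g_m[f]\ge(1-\eps_m)f$, we have $\|g_m[f]-f\|\le2\eps_m$. We can also write
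\begin{equation}\label{eq-core}
g_m[f]=(1-\eps_m)v+\eps_mq,\qquad v\text{ a density},\quad v\le 2f,\quad \|v-f\|\le4\eps_m .
\end{equation}

\subsection{The component family}

The construction combines two devices. First, a level-$m$ component spends a fraction $\eps_m$ of its mass on $q$, and part of this mass falls where the data almost never do. This waste pushes the posterior to higher levels and makes components from lower levels harmful. Second, components come in matched sets. The members of a set carry rapid oscillations that cancel only when the whole set is used in the intended proportions. Independent components therefore behave like a single object whose prior probability we can choose.

The input is a sequence $Z_1,Z_2,\dots$ of $L^1$-closed sets of densities, with labels $k_1,k_2,\dots\in\nats$. Let $\iota(f)$ be the least $i$ with $f\in Z_i$, or $\infty$ if there is none. For Theorem~\ref{thm-main} we will take $Z_i=\cC_i$ and $k_i=i$. We build the levels in increasing order.

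\paragraph{Designs.}
At level $m$, each $i<m$ with $k_i\le m$ gives a \emph{pool} $Z_i\cap\cR_m$ of \emph{rank} $i$ and \emph{size} $k_i$. We add one more pool, $\cR_m$ itself, of rank $m$ and size $m$. Refine the partition in Lemma~\ref{lem-aux}(b) so that $\mu_m$ varies by at most $\delta_m$ on each cell. For each pool, choose one of its members from every cell that it meets. Every $f$ in a pool then has a representative $f'$ in that pool with
\begin{equation}\label{eq-net}
\|g_m[f]-g_m[f']\|\le\|f/\mu_m(f)-f'/\mu_m(f')\|\le 2\delta_m .
\end{equation}
A \emph{design} $D$ consists of a level $m$, a pool of rank $i$ and size $k$, and one of its representatives $f_D$. We attach to $D$ measurable functions $\pi_{D,1},\dots,\pi_{D,k}\ge0$ that sum to one; for now these are arbitrary. Let $v_D$ be the density in \eqref{eq-core} for $f_D$. We call the pairs $(D,j)$ with $1\le j\le k$ \emph{pieces}. After enlarging $C$, there are at most $\exp(2^{Cm^{5/4}})$ pieces at level $m$.

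\paragraph{Oscillations.}
To each level-$m$ piece with $j\ge2$ we assign a function $\chi_{D,j}:\reals^d\to\{-1,1\}$. We require that each of these functions $\chi$ satisfy
\begin{equation}\label{eq-orth}
\Big|\int\chi F\Big|\le\delta_m
\end{equation}
whenever $F$ is $q$, a component of level below $m$, or one of $v_{D'}$, $v_{D'}\pi_{D',j'}$ and $v_{D'}\chi'$. Here $(D',j')$ is any level-$m$ piece, and $\chi'$ is any level-$m$ oscillation other than $\chi$.

Such a choice exists. As $M\to\infty$, the function $\operatorname{sign}\sin(Mx_1)$ tends to zero weakly against $L^1$, uniformly on compact subsets of $L^1$. The lower-level components, defined in \eqref{eq-psi} below, form a compact set. We may therefore choose the oscillations one at a time, taking $M$ large enough at each step. The condition involving both $\chi$ and $\chi'$ is symmetric, so it suffices to impose it when the later of the two is chosen.

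For a design of size $k$, put $\chi_{D,1}=-\sum_{j=2}^k\chi_{D,j}$, and for $1\le j\le k$ define
\[
a_{D,j}=v_D\Big[\Big(1-\frac1m\Big)\pi_{D,j}+\frac1{mk}+\frac{\chi_{D,j}}{m^4}\Big],\qquad w_{D,j}=\int a_{D,j}.
\]
The brackets sum to one, and each is at least $1/(2m^2)$ because $k\le m$. Hence
\begin{equation}\label{eq-parts}
\sum_ja_{D,j}=v_D,\qquad \frac1{2m^2}\le w_{D,j}\le 1,\qquad \sum_j\|a_{D,j}-f_D\pi_{D,j}\|\le\frac3m .
\end{equation}

\paragraph{Components.}
Give each piece of a design of level $m$, rank $i$ and size $k$ the \emph{cost}
\[
\lambda_m(1+i\eta_m)/k .
\]
A single piece costs at least $\lambda_m/m$, and the whole design costs $\lambda_m(1+i\eta_m)\le2\lambda_m$. Assign to the piece a closed interval $I_{D,j}$ of length $\exp(-\text{cost})$. For large $m_0$ the lengths, summed over all levels, total less than $1/4$. Lay the intervals from left to right in $(0,1)$, each preceded by a gap of its own length. Their union $\Theta$ is locally compact, and hence Polish.

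By Lemma~\ref{lem-aux}(a) and \eqref{eq-parts}, $a_{D,j}/w_{D,j}\le Cm^{7/2}q$. Use Lemma~\ref{lem-aux}(c) to choose a finite Gaussian mixture $h_{D,j}$ within $\delta_m$ of $a_{D,j}/w_{D,j}$. Let $\varphi_\theta$ be the density of $\mathcal N(\theta e_1,I)$, where $e_1$ is the first coordinate vector. For $\theta\in I_{D,j}$, set
\begin{equation}\label{eq-psi}
\psi_\theta=(1-\eps_m)\big[(1-\delta_m)h_{D,j}+\delta_m\varphi_\theta\big]+\eps_mq .
\end{equation}
The term $\varphi_\theta$ serves only to make the family identifiable. For large $m_0$,
\begin{equation}\label{eq-bounds}
\eps_mq\le\psi_\theta\le m^4q,\qquad
\Big\|\psi_\theta-(1-\eps_m)\frac{a_{D,j}}{w_{D,j}}-\eps_mq\Big\|\le3\delta_m .
\end{equation}

\begin{proposition}\label{prop-engine}
This family is continuous and mixture-identifiable. Let $H$ be uniform on $\Theta$. For all $r,\gamma$ and every regular $f_0$, the following hold.
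\begin{enumerate}
\item[(a)] $f_0$ is not a finite mixture of $\Psi$, and it is in the KL support of $\Pi$.
\item[(b)] Suppose that $\iota=\iota(f_0)<\infty$. Almost surely, for all large $N$, the following event has posterior probability at least $1-N^{-\gamma}e^{C\sqrt{\log N}}$. We have $K=k_\iota$, and there is a design $D$ of rank $\iota$ and level $m\ge\sqrt{\log_2N}-2$ such that, after relabeling the components,
\begin{equation}\label{eq-recover}
\sum_{j}\|p_j\psi_{\theta_j}-f_D\pi_{D,j}\|\le\frac4m,\qquad \|f_D-f_0\|\le\frac5m .
\end{equation}
\item[(c)] If $\iota(f_0)=\infty$ and $k_i\to\infty$, then $\Pi(K=k\given X_{1:N})\to0$ almost surely for every $k$.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem~\ref{thm-main}}\label{sec-proof}

Most of the work lies in Proposition~\ref{prop-engine}. We first quantify the two devices, and then reduce the posterior to a comparison between fit and cost. That comparison shows that the posterior uses one complete design and nothing else.

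Continuity is clear from \eqref{eq-psi}, since each interval is open in $\Theta$. As $|x|\to\infty$, the ratio $\psi_\theta/q$ tends to $\eps_m>0$, whereas $f_0/q$ tends to zero off a null set. So $f_0$ is not a finite mixture of $\Psi$. Now suppose that $\sum_l\alpha_l\psi_{\theta_l}=0$ for finitely many distinct $\theta_l$. The same limit shows that the total coefficient of $q$ vanishes. What remains is a finite combination of Gaussian densities, in which $\varphi_{\theta_l}$ arises only from the $l$th term. Distinct Gaussian densities are linearly independent \citep{yakowitz1968}, so every $\alpha_l=0$. This proves identifiability.

From now on $f_0$ is fixed, and levels are large enough that $f_0\in\cR_m$. Constants $c,C>0$ may depend on $f_0$, $r$, $\gamma$ and the family, but not on $N$ or the level. In particular $f_0\le Cq$. Write
\[
g_m=g_m[f_0],\qquad V(f)=\int f_0\log(f/q),\qquad V_m=V(g_m).
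\]

\subsection{Waste and cancellation}

\begin{lemma}\label{lem-waste}
For large $m$ there is $\Delta_m\in[c/m,2]$ such that the following holds. If $f$ is a density, $f/q$ is bounded, and $f\ge tq$ for some $t>0$, then
\begin{equation}\label{eq-linear}
V(f)-V_m\le\int f_0\frac f{g_m}-1\le-(t-\eps_m)\Delta_m .
\end{equation}
If $t\ge\eps_m$, then also $V(f)-V_m\le-(t-\eps_m)\Delta_m-\|f-g_m\|^2/16$.
\end{lemma}

\begin{proof}
Let $\mu=\mu_m(f_0)$ and $\rho=f_0/g_m\le\mu$, and put $\Delta_m=\int(\mu-\rho)q\le2$. By \eqref{eq-regular}, $f_0/q\le C(e+|x|)^{-s/2}$. Hence $\rho\le1/2$ outside a ball of radius $2^{Cm}$. The complement of this ball has $q$-mass at least $c/m$, which gives the lower bound on $\Delta_m$.

Wherever $\rho<\mu$ we have $g_m=\eps_mq$. Therefore
\[
1=\int\rho g_m=\mu-\eps_m\Delta_m,\qquad \int\rho f=\mu-\int(\mu-\rho)f\le\mu-t\Delta_m .
\]
The inequality $\log x\le(x-1)-(\sqrt x-1)^2$ gives
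\[
V(f)-V_m\le\int\rho f-1-S,\qquad S=\int\rho\,(\sqrt f-\sqrt{g_m})^2 .
\]
This proves \eqref{eq-linear}. If $t\ge\eps_m$, then $\rho=\mu\ge1$ on the set $\{g_m>f\}$. By Cauchy--Schwarz,
\[
\|f-g_m\|=2\int_{g_m>f}(g_m-f)\le4\int_{g_m>f}\sqrt{g_m}\,(\sqrt{g_m}-\sqrt f)\le4\sqrt S .\qedhere
\]
\end{proof}

Apply the lemma to $g_{m-1}$ at level $m$, and to $g_m$ at level $m-1$. This gives
\begin{equation}\label{eq-gap}
c\,\eps_m/m\le V_m-V_{m-1}\le2\eps_m .
\end{equation}
Next let all atoms of $G$ have level at most $m$, and let $z$ be the total weight of those of level below $m$. The mixture $f$ satisfies $f\ge(1+z)\eps_mq$. The lemma at levels $m$ and $m-1$ gives
\begin{align}
V(f)&\le V_m-cz\eps_m/m-\|f-g_m\|^2/16,\label{eq-fit1}\\
V(f)&\le V_{m-1}+2(1-z)\eps_m.\label{eq-fit2}
\end{align}

\begin{lemma}\label{lem-lock}
Let all atoms of $G$ have level at most $m$. For a design $D$ of level $m$, put $y_{D,j}=G(I_{D,j})/w_{D,j}$. Then, for all $j$ and $j'$,
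\[
|y_{D,j}-y_{D,j'}|\le Cm^4\big(\|f-g_m\|+m^2\delta_m\big).
\]
\end{lemma}

\begin{proof}
It suffices to take $j\ge2$ and $j'=1$. Let $\chi=\chi_{D,j}$. By \eqref{eq-orth} and $\chi^2=1$, the integral $\int\chi a_{D',l}$ for a level-$m$ piece $(D',l)$ is within $2\delta_m$ of
\[
m^{-4}\ \text{ if }(D',l)=(D,j),\qquad -m^{-4}\ \text{ if }(D',l)=(D,1),\qquad 0\ \text{ otherwise}.
\]
Combining this with \eqref{eq-orth}, \eqref{eq-parts} and \eqref{eq-bounds}, we obtain
\[
\Big|\int\chi f-(1-\eps_m)m^{-4}(y_{D,j}-y_{D,1})\Big|\le Cm^2\delta_m .
\]
By \eqref{eq-net}, $g_m$ is within $2\delta_m$ of $(1-\eps_m)v_{D'}+\eps_mq$ for some level-$m$ design $D'$. Thus $|\int\chi g_m|\le3\delta_m$, and so $|\int\chi f|\le\|f-g_m\|+3\delta_m$.
\end{proof}

\subsection{Fit and cost}

Define $n=n(N)$ by $\lambda_{n+1}\le N<\lambda_{n+2}$, and write $\eps=\eps_n$. We will repeatedly use the relations
\begin{equation}\label{eq-scales}
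2^{Cn^{5/4}}=N^{o(1)},\qquad \lambda_n\le N\eps^2,\qquad \sqrt N\ll N\eps^9\ll\eta_m\lambda_m\quad(m=n,n+1).
\end{equation}
The last one holds because $N<16\lambda_n\eps^{-4}$. Let $P_N$ denote the empirical average and $P_0$ the expectation under $f_0$. Let $\mathcal F_n$ be the convex hull of $g_{n+1}$ and the components of level at most $n+1$.

\begin{lemma}\label{lem-lln}
Almost surely, for all large $N$ and all $f,f'\in\mathcal F_n$,
\[
|P_N\log(f/q)-V(f)|\le\eps^9,\qquad |(P_N-P_0)(f'/f)|\le\eps^9 .
\]
\end{lemma}

The proof is in Appendix~\ref{app-aux}, and we work on this event from now on. For a set $A$ of mixing measures, let
\[
M(A)=\int_A\prod_{l=1}^N\frac{f(X_l)}{q(X_l)}\,d\Pi(G),
\]
and let $M$ be the integral over all mixing measures. Then $\Pi(A\given X_{1:N})=M(A)/M$. If $A$ involves only levels up to $n+1$, then
\begin{equation}\label{eq-upper}
\log M(A)\le N\sup_AV(f)+\log\Pi(A)+N\eps^9 .
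\end{equation}
Let $T_m$ be the sum of the costs of the level-$m$ atoms of $G$, where an atom has the cost of its interval. Put $i_m=\iota(f_0)$ if this is finite, and $i_m=m$ otherwise. For large $m$, the density $f_0$ belongs to the level-$m$ pool of rank $i_m$.

\begin{lemma}\label{lem-prior}
For large $N$ and $m\in\{n,n+1\}$,
\begin{align}
\log M&\ge NV_m-\lambda_m(1+i_m\eta_m)-CN\eps^9,\label{eq-evidence}\\
\log\Pi(T_m\ge x)&\le-x+N\eps^9\qquad(0<x\le2\lambda_m).\label{eq-cost}
\end{align}
\end{lemma}

\begin{proof}
Let $D$ be the design of rank $i_m$ that represents $f_0$ in \eqref{eq-net}, and let $k\le m$ be its size. Consider the event that $K=k$, that $\theta_j\in I_{D,j}$ for all $j$, and that $|p_j-w_{D,j}|\le\delta_m/(2m)$ for $j<k$. All weights on this event are at least $1/(4m^2)$, so the Dirichlet density there is at least $e^{-Cm\log m}$. The event therefore has prior probability at least
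\[
\exp\{-\lambda_m(1+i_m\eta_m)-Cm^2\}.
\]
On this event, \eqref{eq-net}, \eqref{eq-parts} and \eqref{eq-bounds} give $\|f-g_m\|\le6\delta_m$. Both densities are at least $\eps_mq$, so
\begin{equation}\label{eq-close}
|V(f)-V_m|\le\int f_0\frac{|f-g_m|}{\eps_mq}\le C\eps_m^{11}.
\end{equation}
Lemma~\ref{lem-lln} now gives \eqref{eq-evidence}.

Each level-$m$ atom costs at least $\lambda_m/m$. So if $T_m\ge x$, then some $J\le2m$ of these atoms already have total cost at least $x$. A union bound over their indices and intervals gives
\[
\Pi(T_m\ge x)\le e^{-x}\sum_{J\le2m}\mathbb E[K^J]\Big(\frac{\exp(2^{Cm^{5/4}})}{|\Theta|}\Big)^J,
\]
where $|\Theta|$ is the length of $\Theta$. Since $\mathbb E[K^J]\le C^JJ!$, the logarithm of the sum is $N^{o(1)}$.
\end{proof}

On the event used in this proof, $\mathrm{KL}(f_0,f)\le\log\mu_m(f_0)+C\eps_m^{11}$, by \eqref{eq-close} and $f_0\le\mu_m(f_0)g_m$. The bound tends to zero as $m\to\infty$. This completes Proposition~\ref{prop-engine}(a).

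\subsection{The posterior uses exactly one design}

Call a sequence of sets \emph{negligible} if, almost surely, its posterior probability is $O(e^{-\sqrt N})$. In Steps 1--4 we discard finitely many negligible sets. The \emph{top level} of $G$ is the largest level of its atoms.

\paragraph{Step 1: The top level is $n$ or $n+1$.}
By \eqref{eq-evidence} and \eqref{eq-scales}, $\log M\ge NV_n-CN\eps^2$. If the top level is below $n$, then $V(f)\le V_{n-1}\le V_n-c\eps/n$ by \eqref{eq-fit1} and \eqref{eq-gap}. This case is negligible by \eqref{eq-upper}.

Let $A$ be the set on which the top level is at least $n+2$. For large $N$,
\[
\Pi(A)\le C\sum_{m\ge n+2}\exp\big(2^{Cm^{5/4}}-\lambda_m/m\big)\le e^{-N/(2n)} .
\]
The ratio $M(A)/\prod_l(f_0/q)(X_l)$ has expectation at most $\Pi(A)$. By Markov's inequality and Borel--Cantelli, it is eventually at most $N^2\Pi(A)$. Also, $f_0\le g_{n+1}/(1-\eps_{n+1})$, so Lemma~\ref{lem-lln} and \eqref{eq-gap} give $P_N\log(f_0/q)\le V_n+C\eps$. Hence
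\[
M(A)/M\le N^2\exp\{CN\eps-N/(2n)\},
\]
and $A$ is negligible.

In the remaining steps we fix $m\in\{n,n+1\}$ and consider only mixing measures with top level $m$. They all satisfy $T_m\ge\lambda_m/m$.

\paragraph{Step 2: The cost is limited.}
We may assume that
\begin{equation}\label{eq-afford}
\lambda_m\le4mN\eps_m .
\end{equation}
For $m=n$ this follows from \eqref{eq-scales}. If it fails for $m=n+1$, then $NV(f)\le NV_n+\lambda_m/(2m)$ by \eqref{eq-fit2}. Combine \eqref{eq-upper}, the bound \eqref{eq-cost} with $x=\lambda_m/m$, and \eqref{eq-evidence} at level $n$. The log posterior probability of top level $m$ is then at most $-\lambda_m/(2m)+2\lambda_n+CN\eps^9$, so the whole case is negligible.

Since $V(f)\le V_m$, the same three bounds, with \eqref{eq-evidence} now at level $m$, allow us to assume that
\begin{equation}\label{eq-budget}
T_m<\lambda_m\big(1+(i_m+\tfrac12)\eta_m\big).
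\end{equation}
Indeed, the complement has log posterior probability at most $-\eta_m\lambda_m/2+CN\eps^9$. In particular, $G$ has at most $2m$ atoms of level $m$.

\paragraph{Step 3: Some design is complete.}
Call a level-$m$ design \emph{complete} if each of its intervals contains an atom of $G$. Suppose that no design is complete. We claim that
\begin{equation}\label{eq-incomplete}
V(f)\le V_{m-1}+Cm^5\eps_m^{3/2}.
\end{equation}
We may assume that $V(f)>V_{m-1}$. Then $\|f-g_m\|^2\le32\eps_m$ by \eqref{eq-fit1} and \eqref{eq-gap}. Every design has some $y_{D,j'}=0$, so Lemma~\ref{lem-lock} gives $G(I_{D,j})\le y_{D,j}\le Cm^4\eps_m^{1/2}$ for every level-$m$ piece. At most $2m$ of these intervals are occupied. Thus $1-z\le Cm^5\eps_m^{1/2}$, and \eqref{eq-fit2} gives \eqref{eq-incomplete}.

There are now two cases. If $N\eps_m^{5/4}\ge\lambda_m$, compare with \eqref{eq-evidence} at level $m$. By \eqref{eq-gap}, the log posterior probability of the set under consideration is at most
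\[
-cN\eps_m/m+CNm^5\eps_m^{3/2}+2N\eps_m^{5/4}+CN\eps^9 .
\]
Otherwise $m=n+1$, by \eqref{eq-scales}. Use \eqref{eq-cost} with $x=\lambda_m/m$ and compare with \eqref{eq-evidence} at level $n$. The log posterior probability is at most
\[
-\lambda_m/m+Cm^5\eps_m^{1/4}\lambda_m+2\lambda_n+CN\eps^9 .
\]
In both cases the first term dominates, and the set is negligible.

\paragraph{Step 4: The complete design has the right size.}
Let $D$ be complete, with rank $i$ and size $k$. It costs $\lambda_m(1+i\eta_m)$, so \eqref{eq-budget} forces $i\le i_m$. Since $1/m>(m+\frac12)\eta_m$, the same bound leaves no room for a further atom of level $m$. So $G$ has exactly $k$ atoms of level $m$, which we label so that $\theta_j\in I_{D,j}$.

Here $T_m\ge\lambda_m$. By \eqref{eq-upper}, \eqref{eq-evidence} and \eqref{eq-cost}, the subset on which $N(V_m-V(f))\ge(m+1)\eta_m\lambda_m$ has log posterior probability at most $-\eta_m\lambda_m+CN\eps^9$. We discard it. On what remains, \eqref{eq-afford} gives $V_m-V(f)\le Cm^2\eps_m^5$, and \eqref{eq-fit1} yields
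\begin{equation}\label{eq-sharp}
z\le Cm^3\eps_m^4,\qquad\|f-g_m\|\le Cm\,\eps_m^{5/2}.
\end{equation}
We have $\sum_jw_{D,j}=1$ and $\sum_jw_{D,j}y_{D,j}=1-z$. Lemma~\ref{lem-lock} therefore shows that $|y_{D,j}-1|\le\eps_m^2$ for every $j$. By \eqref{eq-bounds},
\[
\sum_{j\le k}\|p_j\psi_{\theta_j}-a_{D,j}\|\le3\eps_m .
\]
Together with \eqref{eq-parts}, \eqref{eq-sharp} and $\|g_m-f_0\|\le2\eps_m$, this proves both bounds in \eqref{eq-recover}, with the sum taken over $j\le k$.

Each closed set $Z_l$ with $l<\iota(f_0)$ is at positive distance from $f_0$. For any fixed such $l$, the bound $\|f_D-f_0\|\le5/m$ thus excludes $i=l$ once $N$ is large. Suppose that $\iota(f_0)=\infty$. Then $i$ eventually exceeds any fixed bound. The size $k$ is either $k_i$ or $m$, and $K\ge k$, so Proposition~\ref{prop-engine}(c) follows. If instead $\iota=\iota(f_0)<\infty$, then $i\le\iota$ gives $i=\iota$ and $k=k_\iota$.

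\paragraph{Step 5: There are no other components.}
Let $\iota<\infty$ and $k=k_\iota$. For $J\ge1$, let $A_J$ be the set of mixing measures that survive Step 4 and have $J$ atoms of level below $m$. On $A_J$ write $f=(1-z)f_1+zf_2$, where $f_1$ and $f_2$ are the normalized mixtures of the level-$m$ atoms and of the other atoms. By \eqref{eq-sharp} and \eqref{eq-bounds},
\[
\|f_1-g_m\|\le Cm\,\eps_m^{5/2},\qquad f_2\ge2\eps_mq,\qquad f_2/f_1\le m^4/\eps_m .
\]
Using Lemma~\ref{lem-lln}, the bound \eqref{eq-linear}, and $f_0/g_m\le2$, we find
\begin{align*}
P_N\frac{f_2}{f_1}&\le\eps^9+\int f_0\frac{f_2}{g_m}+\int\frac{f_0}{g_m}\frac{f_2}{f_1}|g_m-f_1|\\
&\le\eps^9+1-\eps_m\Delta_m+Cm^5\eps_m^{3/2}\ \le\ 1-c\eps/n .
\end{align*}
Put $b=cN\eps/n$. Since $f/f_1\le\exp\{z(f_2/f_1-1)\}$, it follows that
\begin{equation}\label{eq-delete}
\prod_lf(X_l)\le e^{-bz}\prod_lf_1(X_l)\qquad\text{on }A_J .
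\end{equation}

Condition on $K=k+J$ and fix $k$ of the indices. Under the prior, their normalized mixture has the law of $f$ given $K=k$. It is independent of the total weight $U_J\sim\mathrm{Beta}(J\gamma,k\gamma)$ of the other indices. Summing \eqref{eq-delete} over the choice of indices gives
\[
M(A_J)\le\binom{k+J}{k}(1-r)^J\,\mathbb E[e^{-bU_J}]\,M(K=k).
\]
The variable $U_J$ is stochastically larger than $U_1$, and $\mathbb E[e^{-bU_1}]\le Cb^{-\gamma}$. Also $\sum_{J\ge0}\binom{k+J}k(1-r)^J=r^{-k-1}$. Therefore
\[
\sum_{J\ge1}\Pi(A_J\given X_{1:N})\le Cb^{-\gamma}\le N^{-\gamma}e^{C\sqrt{\log N}} .
\]
Adding the two values of $m$ and the negligible sets proves Proposition~\ref{prop-engine}(b).\qed

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Proposition~\ref{prop-lower}]
Given $K=k+1$, we have $f\ge(1-U_1)f_1$, where $U_1$ is the last weight and $f_1$ is the normalized mixture of the first $k$ components. The independence used in Step 5 gives
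\[
\Pi(K=k+1\given X_{1:N})\ge(1-r)\,\mathbb E[(1-U_1)^N]\,\Pi(K=k\given X_{1:N}).
\]
Here $\mathbb E[(1-U_1)^N]\ge cN^{-\gamma}$. This proves the claim if $\Pi(K=k\given X_{1:N})\ge1/2$, and otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take $Z_i=\cC_i$ and $k_i=i$. For a design of level $m$ and rank $i<m$, choose a mixture $f'_D=\sum_{j\le i}u_jc_j$, with $c_j\in\cC$, within $1/m$ of $f_D$. Put $\pi_{D,j}=u_jc_j/f'_D$ where $f'_D>0$, and $\pi_{D,j}=1/i$ elsewhere. Then
\[
\sum_j\|f_D\pi_{D,j}-u_jc_j\|=\|f_D-f'_D\|\le1/m .
\]
For rank $m$, put $\pi_{D,j}=1/m$. Propositions~\ref{prop-engine} and~\ref{prop-lower} give (a), (c), and the first statement of (b).

On the event in Proposition~\ref{prop-engine}(b), we have $\|f-f_0\|\le9/m$, $\|f'_D-f_0\|\le6/m$, and $\sum_j\|p_j\psi_{\theta_j}-u_jc_j\|\le5/m$. If $k\ge2$, deleting the $j$th term of $f'_D$ and renormalizing moves it by at most $2u_j$. Since $f_0$ is at positive distance from $\cC_{k-1}$, all $u_j$ are at least some $c>0$ for large $m$. If $k=1$, then $u_1=1$. In both cases
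\[
\|\psi_{\theta_j}-c_j\|\le2\|p_j\psi_{\theta_j}-u_jc_j\|/u_j\le C/m .\qedhere
\]
\end{proof}

\section{Extension to other notions of the number of components}\label{sec-extensions}

The construction identifies exactly which finite counts an FMM can learn on regular densities.

\begin{theorem}\label{thm-general}
Let $\mathcal D$ be a set of regular densities, let $\kappa:\mathcal D\to\nats$, and fix $r$ and $\gamma$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some estimator $\hat k_N(X_{1:N})$ converges in probability to $\kappa(f_0)$ for every $f_0\in\mathcal D$.
\item[(b)] There is a model \eqref{eq-model}, with $\Psi$ continuous and mixture-identifiable, such that every $f_0\in\mathcal D$ is in the KL support, is not a finite mixture of $\Psi$, and satisfies
\[
\Pi(K\ne\kappa(f_0)\given X_{1:N})=N^{-\gamma+o(1)}\qquad f_0\text{-a.s.}
\]
\end{enumerate}
\end{theorem}

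\begin{proof}
Given (b), a posterior mode of $K$ is consistent. Given (a), let $Z_{k,l}$ be the set of densities $f$ such that $\mathbb P_f(\hat k_N=k)\ge2/3$ for all $N\ge l$. For fixed $N$ this probability is $L^1$-continuous in $f$, so $Z_{k,l}$ is closed. List these sets in any order, and give $Z_{k,l}$ the label $k$. Each $f_0\in\mathcal D$ lies in one of them, and every set that contains it has label $\kappa(f_0)$. Now apply Propositions~\ref{prop-engine} and~\ref{prop-lower}.
\end{proof}

Our components are not regular, because of the tail $\eps_mq$. We next show that some irregularity is unavoidable in Theorem~\ref{thm-general}. For $\tau>0$, let $\kappa^\tau(f)$ be the least $k$ such that the $L^1$ distance from $f$ to the mixtures of at most $k$ Gaussians is at most $\tau$. This count is finite for every density.

\begin{theorem}\label{thm-necessary}
Fix $\tau>0$, $r$ and $\gamma$.
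\begin{enumerate}
\item[(a)] There is a model \eqref{eq-model} for which $\Pi(K=\kappa^\tau(f_0)\given X_{1:N})\to1$ almost surely at every regular $f_0$.
\item[(b)] Consider any model \eqref{eq-model}, with any jointly measurable family of densities and any $H$. Suppose that $\Pi(K=\kappa^\tau(f_0)\given X_{1:N})\to1$ in probability at every regular $f_0$. Then
\[
H(\psi_\theta\text{ is regular})=0\qquad\text{and}\qquad\Pi(f\text{ is regular})=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Proposition~\ref{prop-engine} to the closed sets $Z_i=\{\kappa^\tau\le i\}$ with $k_i=i$.

For (b), note that countably many closed balls of radius $\tau$, centered at finite Gaussian mixtures, cover all densities. If $H(\psi_\theta\in\cR)>0$, then $H(\psi_\theta\in B\cap\cR)>0$ for one such ball $B$. Let its center have $J$ components. The event
\[
E=\{K=J+1\text{ and }\psi_{\theta_j}\in B\cap\cR\text{ for all }j\}
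\]
has positive prior probability. Since $B\cap\cR$ is convex, on $E$ the mixture $f$ is regular and $\kappa^\tau(f)\le J$.

Draw the parameters and the data from \eqref{eq-model}, and put $Y_N=\Pi(K=J+1\given X_{1:N})$. Let $\alpha>0$. The hypothesis and dominated convergence give $\mathbb P(E,\,Y_N>\alpha)\to0$. On the other hand,
\[
\mathbb P(E,\,Y_N\le\alpha)\le\mathbb P(K=J+1,\,Y_N\le\alpha)=\mathbb E\big[Y_N1\{Y_N\le\alpha\}\big]\le\alpha .
\]
So $\Pi(E)\le\alpha$ for every $\alpha>0$, a contradiction.

Finally, the signed functions satisfying \eqref{eq-regular} for some $A$ and $s$, with $|f|$ in the first bound, form a vector space. Given $K$ and the components, the weights that make $f$ regular therefore lie in a linear subspace of $\reals^K$. Almost surely this subspace contains no vertex of the simplex, and then it has Dirichlet probability zero.
\end{proof}

The proof of (b) also applies if the components are i.i.d.\ given a hyperparameter that is independent of $K$ and the weights, with $H$ their marginal law. In that case $\Pi(E)>0$ by Jensen's inequality. In particular, no such model whose components are themselves finite Gaussian mixtures learns $\kappa^\tau$ at every regular density.

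\section{Related work}\label{sec-related}

The closest work is \citet{cai2021}. They introduced degenerate limits and pointed out that consistency for the density does not by itself imply divergence of $K$. They also noted that the behavior of $K$ was unknown when the components are themselves mixtures, as in \citet{malsiner2017}. Theorems~\ref{thm-main} and~\ref{thm-necessary} give a positive and a negative result for models of this kind, since each component \eqref{eq-psi} is a finite Gaussian mixture plus one noise term.

The consistency theorems for $K$ of \citet{nobile1994}, \citet{guha2021} and \citet{miller2023} assume a correctly specified family. For Dirichlet process mixtures, the number of clusters is inconsistent even then \citep{miller2014}, and \citet{ascolani2026} obtains its logarithmic growth rate. We know of no earlier FMM with i.i.d.\ components whose posterior on $K$ is consistent at every point of a nonparametric class of mixtures.

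Other responses to misspecification change the method of inference. \citet{millerdunson2019} coarsen the posterior. \citet{li2024} prove consistency of a selection criterion that tolerates a given discrepancy in each component. Least numbers of components compatible with the data belong to the one-sided inference of \citet{donoho1988}, and \citet{walther2002} uses log-concavity to detect mixing. Our contribution is that such counts can be the limit of an unmodified FMM posterior.

The passage from a consistent estimator to countably many closed sets is classical; see \citet{lecam1960} and \citet{dembo1994}. \citet{ghosal2008} and \citet{kleijn2016} give sufficient conditions for consistency of Bayes factors in general models. They do not construct priors with the product structure of \eqref{eq-model}.

Several ingredients of our construction are also borrowed. Priors on nested nets, and the reading of prior mass as a cost, go back to \citet{barroncover1991} and \citet{ghosal2000}. A diffuse noise term is used in clustering by \citet{banfield1993}. The floored density is a water-filling solution of the kind familiar in information theory. Rapidly oscillating densities appear in the inconsistency example of \citet{barron1999}. To our knowledge, their use to bind independent components together is new.

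\section{Examples}\label{sec-examples}

We apply the theorems to the synthetic distributions in Section~7 of \citet{cai2021}. We report no simulations, as the family is far too large to compute with.

\paragraph{Gaussian and Laplace mixtures.}
Those experiments use one Gaussian or Laplace component, or two such components with means $(-5,5)$, scales $(1.5,1)$ and weights $(0.4,0.6)$. The Gaussian FMM diverges on the Laplace data. The one-component densities are log-concave. The two-component densities are not, since they are smaller at $0$ than at both $-5$ and $5$. The log-concave model of Theorem~\ref{thm-main} therefore recovers the generating number of components in all four cases.

\paragraph{Contamination.}
Let $f_0=(1-\alpha)f_*+\alpha h$, where $f_*$ is a mixture of $k\ge2$ Gaussians and $h$ is any regular density. Let $\beta$ be the $L^1$ distance from $f_*$ to the mixtures of fewer Gaussians. Since $\|f_0-f_*\|\le2\alpha$, we have $\kappa^\tau(f_0)=k$ whenever $2\alpha\le\tau<\beta-2\alpha$. In this range, the model of Theorem~\ref{thm-necessary}(a) concentrates on $k$ for every such $h$.

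\section{Discussion}

The divergence theorem cannot be extended to all continuous, identifiable component families. Once degenerate limits are dropped, misspecified FMMs can learn every finite count that is consistently estimable on regular densities. Divergence is therefore a property of particular families, and does not follow from misspecification and the FMM prior alone.

The practical warning of \citet{cai2021} still stands, because common families such as the Gaussians do have degenerate limits. Our family is built for the purpose, and its single real parameter merely encodes a large dictionary of shapes. The convergence is pointwise in $f_0$, and the proof applies only at enormous sample sizes.

We have proved that misspecification is necessary only for the tolerance count $\kappa^\tau$. We do not know whether an FMM with $H$ supported on log-concave densities can learn the number of log-concave components at every finite mixture of them. Nor do we know whether a computationally tractable family can do so.

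\appendix

\section{Auxiliary estimates}\label{app-aux}

\begin{proof}[Proof of Lemma~\ref{lem-aux}]
Let $s=m^{-1/4}$.

(a) With $t=e+|x|$, we have $f/q\le Cm\,t^{-s}\log^2t\le Cm/s^2$.

(b) The mass of $f\in\cR_m$ outside $[-R,R]^d$ is at most $CmR^{-s}/s$. Averaging $f$ over a grid of cubes of side $\ell\le d^{-1/2}$ changes it in $L^1$ by at most
\[
\ell^{-d}\int_{[-\ell,\ell]^d}\|f(\cdot+y)-f\|\,dy\le Cm\ell^s .
\]
Both errors are below $\delta_m/8$ for some integers $R$ and $1/\ell$ of size at most $2^{Cm^{5/4}}$. There are then $L\le2^{Cm^{5/4}}$ cubes in $[-R,R]^d$. Classify $f$ by its masses on these cubes, rounded down to multiples of $\delta_m/(2L)$. Each class has diameter at most $\delta_m$, and there are at most $(1+2L/\delta_m)^L$ classes.

(c) Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Since $q(x-y)\le C(1+|y|)^{d+2}q(x)$, we have $q*\phi_\sigma\le Cq$ for $\sigma\le1$. Restrict $h$ to a large ball and renormalize, to obtain a density $h_1\le2Bq$ close to $h$. Choose $\sigma<1/2$ with $h_1*\phi_\sigma$ close to $h_1$. Cover the ball by a grid of cubes of diameter at most $\sigma$, and move the $h_1$-mass of each cube to its center. Convolving with $\phi_\sigma$ gives a finite Gaussian mixture $h_2$, which tends to $h_1*\phi_\sigma$ as the cubes shrink. For $|y-y'|\le\sigma$ we have $\phi_\sigma(x-y')\le C\phi_{\sqrt2\sigma}(x-y)$. Hence $h_2\le Ch_1*\phi_{\sqrt2\sigma}\le CBq$.
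\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-lln}]
For large $n$, all ratios $f/q$ with $f\in\mathcal F_n$ take values in $[\eps/2,(n+1)^4]$. We have $|\varphi_\theta-\varphi_{\theta'}|\le C|\theta-\theta'|q$. So the ratios of the generators of $\mathcal F_n$ have a nonrandom $\eps^{12}$-net $\mathcal A$ in the supremum norm, consisting of such ratios, with $\log|\mathcal A|\le2^{Cn^{5/4}}$. Let $\mathcal A'$ be the set of averages of $L=\eps^{-24}$ members of $\mathcal A$, with repetition allowed. Then $\log|\mathcal A'|=N^{o(1)}$.

For $u,u'\in\mathcal A'$, the functions $\log u$ and $u'/u$ are bounded by $Cn^4/\eps$. By Hoeffding's inequality, the probability that $|P_N-P_0|$ exceeds $\eps^9/2$ on any of them is at most
\[
4|\mathcal A'|^2\exp(-cN\eps^{20}/n^8).
\]
This is summable in $N$, so almost surely it occurs only finitely often.

To pass to $\mathcal F_n$ we use Maurey's sampling argument \citep{pisier1981}. A ratio $f/q$ is uniformly within $\eps^{12}$ of a convex combination of $\mathcal A$. Average $L$ independent draws from that combination. At each point the average has standard deviation at most $(n+1)^4\eps^{12}$. Hence some $u\in\mathcal A'$ satisfies $(P_N+P_0)|u-f/q|\le Cn^4\eps^{12}$. On the range of the ratios, the maps $x\mapsto\log x$ and $(x,y)\mapsto y/x$ have Lipschitz constant at most $Cn^4\eps^{-2}$. Replacing $f/q$ and $f'/q$ by members of $\mathcal A'$ therefore changes the two deviations by at most $Cn^8\eps^{10}\le\eps^9/2$.
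\end{proof}

\section{Proof of Proposition~\ref{prop-logconcave}}\label{app-logconcave}

We use two facts from \citet[Lemma~1 and Proposition~2]{cule2010}. A log-concave density $h$ satisfies $h(x)\le e^{b-a|x|}$ for some $a>0$ and $b\in\reals$. If log-concave densities converge in distribution to a density, then that density has a log-concave version.

The first fact gives the tail bound in \eqref{eq-regular}. On every line $h$ is unimodal, so its variation there is at most twice its supremum. For a unit vector $u$ it follows that
\[
\|h(\cdot+tu)-h\|\le2|t|\int_{u^\perp}\sup_{\xi\in\reals}h(y+\xi u)\,dy\le2|t|\int_{u^\perp}e^{b-a|y|}\,dy\le C|t| .
\]
So $h$ is regular, and so is every finite mixture of log-concave densities.

It remains to show that the mixtures of at most $k$ log-concave densities form a closed set. Let $f_l=\sum_{j\le k}u_{l,j}h_{l,j}\to f$ in $L^1$, and pass to a subsequence along which $u_{l,j}\to u_j$ for each $j$. If $u_j>0$, then eventually $h_{l,j}\le2f_l/u_j$. The sequence $(h_{l,j})_l$ is therefore tight, and each weak limit has a density bounded by $2f/u_j$. By the second fact this density is log-concave. Passing to a further subsequence gives $f=\sum_{j:u_j>0}u_jh_j$ with every $h_j$ log-concave.\qed

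\end{document}
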